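\documentclass[a4paper,english,bibliography=totoc,DIV=12]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{ex}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Jset}{\overline{J}}
\newcommand{\nv}{\mathbf{n}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\av}{\boldsymbol{\alpha}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\Qr}{Q_{red}}

\begin{document}
\title{An eigenvector proof of the product form\\
for Jackson networks in a random environment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Krenzler, Daduna and Otten studied Jackson networks that interact in both directions with a countable environment. The environment scales the service rates, arrivals and routing are adapted to keep the utilizations fixed, and departing customers make the environment jump. Their main theorem says that if the joint process and the network alone are ergodic, then the joint stationary distribution has product form.

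We give a short, self-contained proof. Cut the generator into blocks indexed by pairs of environment states. Jackson's product measure is a left eigenvector of every block, and the eigenvalues are the entries of the reduced generator that determines the law of the environment. One substitution shows this.

The proof covers randomized skipping, randomized reflection with reversible routing, and every other rerouting with the same invariant measure. It allows infinite environments and unbounded rates, and it needs ergodicity only for the joint process.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sect:intro}

In a stationary Jackson network the queue lengths at a fixed time are independent \cite{Jac57}. Zhu \cite{Zhu94} and Economou \cite{Eco05} showed that this survives modulation by an autonomous Markovian environment, provided the utilizations of the nodes do not depend on the environment. Sauer and Daduna \cite{SD03} obtained product forms for networks whose customers are rerouted around broken nodes.

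Krenzler, Daduna and Otten \cite{KDO14} joined these two lines of work. Their nodes may be slowed down, stopped or accelerated, and a customer who leaves the network may change the environment. Under ergodicity assumptions they found the stationary distribution
\[
\pi(\nv,k)=\xi(\nv)\,\theta(k),
\]
where $\xi$ is Jackson's distribution and $\theta$ is the unique stochastic solution of $\theta\Qr=0$ for an explicit generator $\Qr$ on the environment space. This is their Theorem~3.12 for randomized skipping, Theorem~3.14 for randomized reflection with reversible routing, and Corollary~3.15 for general rerouting with a prescribed invariant measure. Theorem~\ref{thm:main} below contains all three.

The proof in \cite{KDO14} computes the skipping matrix from an auxiliary absorbing chain and finds its invariant measure by inverting a matrix. It then works through three systems of global balance equations: for degraded networks, for networks with upgraded nodes, and for the joint process. None of these results is used here. The proof below has three steps.

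\medskip
\textbf{(I)} The invariant measure for skipping follows in one line from a first step decomposition (Proposition~\ref{prop:skip}). The skipping matrix is never computed.

\textbf{(II)} The three balance calculations are replaced by one substitution (Proposition~\ref{prop:eigen}). Let $D_i$ be the matrix of rates at which a customer is removed from node $i$. Jackson's measure is a left eigenvector of $D_i$, and the eigenvalue is the traffic rate $\eta_i$. We write the generator in terms of the $D_i$ and replace each $D_i$ by $\eta_i$. The moves of the customers cancel, and what remains is $\Qr$. Empty queues, broken nodes and accelerated nodes need no separate treatment.

\textbf{(III)} Existence, summability and uniqueness of $\theta$ follow together from a classical fact on subinvariant measures, whose short proof is included (Lemma~\ref{lem:sub}). This also supplies a step that \cite{KDO14} omits for infinite environments, namely that $\theta\Qr=0$ has a nonzero nonnegative solution at all; see Section~\ref{sect:discussion}. The assumption that the network without environment is ergodic turns out to be unnecessary.

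\medskip
The ingredients have precedents. The closest in method is the proof by Baez and Fong \cite{BF13} of the Anderson--Craciun--Kurtz theorem on reaction networks \cite{ACK10}. They write a generator with creation and annihilation operators, in the same way as the first sum in \eqref{eq:blocks}, and use that a product of Poisson laws is an eigenvector of the annihilation operators. Their model has no environment. Operator descriptions of Jackson networks are due to Massey \cite{Mas84} and Zeitak \cite{Zei07}. Fourneau, Plateau and Stewart \cite{FPS07} gave an algebraic criterion for product form when the components never jump simultaneously. In probabilistic terms, the eigenvector relation \eqref{eq:eigen} is the property behind quasi-reversibility \cite{Kel79} and behind Harrison's constant reversed rates \cite{Har03}. For a single server in an interactive environment, it is shown in \cite[Proposition~4.5]{OKDK20} that joint ergodicity forces stability of the isolated queue. The contribution of this note is to apply the eigenvector relation block by block, which reduces the theorem of \cite{KDO14} to the few lines of Section~\ref{sect:stationary}.

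The main result of \cite{KDO14} was published in \cite{KDO16}. Theorem numbers and comparisons in this note refer to the preprint; the full text of the journal version was not available to us.

\medskip
\noindent\textbf{Notation and conventions:}
\begin{itemize}
\item The nodes are $\Jset=\{1,\dots,J\}$, the outside is node $0$, and $\Jset_0=\Jset\cup\{0\}$. Queue length vectors are $\nv\in\N_0^{\Jset}$, and $\ev_j$ is the $j$-th unit vector. We put $\ev_0=0$.
\item Measures are row vectors with finite nonnegative entries, and $(w\otimes\theta)(\nv,k)=w(\nv)\theta(k)$. The identity matrix is $I$, and $I_{\av}$ is the diagonal matrix with diagonal $\av$.
\item A generator $G$ has finite entries, nonnegative off the diagonal, and zero row sums. For a measure $u$, each entry of $uG$ is a sum with at most one negative term. It is therefore defined in $(-\infty,\infty]$ and may be summed in any order.
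\item Ergodic means irreducible and positive recurrent. An ergodic process with generator $G$ has a unique stationary distribution $\pi$, and $\pi G=0$ \cite[Section~3.5]{Nor97}.
\end{itemize}

\section{Randomized random walks}\label{sect:walks}

Let $r$ be an irreducible stochastic matrix on $\Jset_0$, and let $\eta$ be a positive vector with $\eta r=\eta$. Let $\av\in[0,1]^{\Jset_0}$ with $\alpha_0=1$. A walker at $i$ proposes the state $j$ with probability $r(i,j)$, and an independent coin accepts the proposal with probability $\alpha_j$. The two schemes of \cite{KDO14} differ in what follows a rejection.

\subsection{Randomized skipping}

After $j$ is rejected, the walker at once makes a new proposal from $r(j,\cdot)$. Let $r^{(\av)}(i,j)$ be the probability that, starting from $i$, the first accepted state is $j$. An $r$-chain reaches $0$ almost surely and $\alpha_0=1$, so $r^{(\av)}$ is stochastic.

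\begin{prop}\label{prop:skip}
Under randomized skipping, $\eta I_{\av}$ is invariant for $r^{(\av)}$.
\end{prop}
\begin{proof}
Conditioning on the first proposal gives $r^{(\av)}=r\bigl(I_{\av}+(I-I_{\av})r^{(\av)}\bigr)$. Multiply by $\eta$ from the left to get $\eta r^{(\av)}=\eta I_{\av}+\eta r^{(\av)}-\eta I_{\av}r^{(\av)}$, and cancel $\eta r^{(\av)}$.
\end{proof}

\subsection{Randomized reflection}

After a rejection the walker stays where he is. Thus $r^{(\av)}$ is now the stochastic matrix with $r^{(\av)}(i,j)=r(i,j)\alpha_j$ for $i\ne j$. For this scheme we keep the detailed balance argument of \cite{KDO14}.

\begin{prop}\label{prop:refl}
Under randomized reflection, if $r$ is reversible for $\eta$, then $\eta I_{\av}$ is invariant for $r^{(\av)}$.
\end{prop}
\begin{proof}
For $i\neq j$, the number $\eta_i\alpha_i r^{(\av)}(i,j)=\alpha_i\alpha_j\,\eta_i r(i,j)$ is symmetric in $i$ and $j$.
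\end{proof}

\subsection{Subinvariant measures}

A measure $u\neq0$ is \emph{subinvariant} for a generator $G$ if $uG\le0$. The next lemma is classical \cite[Chapter~5]{Sen81}. The proof is the usual excursion argument, as in \cite[Section~1.7]{Nor97}.

\begin{lemma}\label{lem:sub}
Let $G$ be an irreducible generator on a countable set.
\begin{enumerate}
\item[(a)] $G$ has a subinvariant measure.
\item[(b)] If $G$ is recurrent, then any two subinvariant measures are proportional.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume that there are at least two states. Let $P$ be the transition matrix of the jump chain. The substitution $v(x)=|G(x,x)|\,u(x)$ turns $uG\le0$ into $vP\le v$. Fix a state $o$. If $v$ has entries in $[0,\infty]$ and $vP\le v$, then $v(x)P^t(x,o)\le v(o)$ for all $x$ and $t$. By irreducibility, such a $v$ is finite if $v(o)<\infty$, and zero if $v(o)=0$.

(a) Start the jump chain at $o$, and let $T\le\infty$ be its first return time. Let $h(x)$ be the expected number of visits to $x$ at times $0\le t<T$, so that $h(o)=1$. By the Markov property, $(hP)(x)$ is the expected number of visits at times $1\le t\le T$. This equals $h(x)$ for $x\ne o$ and $\Pr(T<\infty)$ for $x=o$. Hence $hP\le h$, with equality in the recurrent case.

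(b) Let $v$ be a measure with $vP\le v$. Iterating the inequality
\[
v(y)\ge v(o)P(o,y)+\sum_{x\ne o}v(x)P(x,y),\qquad y\ne o,
\]
gives $v\ge v(o)h$. So $d=v-v(o)h$ is a measure with $dP\le d$ and $d(o)=0$. Hence $d=0$.
\end{proof}

\section{Stochastic networks in a random environment}\label{sect:networks}

\subsection{Jackson networks}

Customers arrive from outside at total rate $\lambda>0$ and are routed by an irreducible stochastic matrix $r$ on $\Jset_0$. Node $j$ serves at rate $\mu_j(\ell)>0$ when it holds $\ell\ge1$ customers, and $\mu_j(0)=0$. The traffic rates are the positive solution of $\eta r=\eta$ with $\eta_0=\lambda$. Put
\begin{equation}\label{eq:w}
w(\nv)=\prod_{j\in\Jset}\prod_{\ell=1}^{n_j}\frac{\eta_j}{\mu_j(\ell)},
\qquad C=\sum_{\nv}w(\nv)\in[1,\infty].
\end{equation}
If $C<\infty$, then $\xi=w/C$ is Jackson's distribution.

We use matrices $D_i$ and $U_i$ on $\N_0^{\Jset}$ which remove and insert a customer at node $i$. For $i\in\Jset$ their nonzero entries are
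\[
D_i(\nv+\ev_i,\nv)=\mu_i(n_i+1),\qquad U_i(\nv,\nv+\ev_i)=1.
\]
For the outside we put $D_0=\lambda I$ and $U_0=I$. Each of these matrices has at most one nonzero entry in every row and column, so products involve no questions of convergence.

The product $D_iU_j$ holds the rates of the move $\nv\to\nv-\ev_i+\ev_j$, namely $\mu_i(n_i)$, or $\lambda$ if $i=0$. The product $D_iU_i$ is the diagonal matrix with the same row sums. Therefore
\begin{equation}\label{eq:move}
D_i(U_j-U_i)\quad\text{is the generator that moves customers from $i$ to $j$.}
\end{equation}
It vanishes for $i=j$, as it should. By \eqref{eq:w} we have $w(\nv+\ev_i)\mu_i(n_i+1)=\eta_iw(\nv)$ for $i\in\Jset$. Together with $\eta_0=\lambda$, this says
\begin{equation}\label{eq:eigen}
wD_i=\eta_i\,w,\qquad i\in\Jset_0.
\end{equation}

\subsection{Jackson networks in a random environment}

The environment has a countable state space $K$. It jumps spontaneously according to a generator $V=(\nu(k,m))$. It also jumps according to a stochastic matrix $R_j$ whenever a customer leaves the network after service at node $j$.

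In state $k$, the service rate of node $j$ is multiplied by $\gamma_j(k)\in[0,\infty)$. The arrival rate is multiplied by $\gamma_0(k)$ and the acceptance probabilities are $\av(k)$, where
\[
\gamma_0(k)=\max\{1,\gamma_1(k),\dots,\gamma_J(k)\},\qquad
\alpha_j(k)=\frac{\gamma_j(k)}{\gamma_0(k)},\quad j\in\Jset_0.
\]
These are the choices of \cite{KDO14}, where $\gamma_0(k)$ is called $\beta(k)$. Routing in state $k$ follows a stochastic matrix $r_k$ on $\Jset_0$, given by one of three regimes:
\begin{enumerate}
\item[(S)] $r_k=r^{(\av(k))}$ is obtained by randomized skipping;
\item[(R)] $r$ is reversible for $\eta$, and $r_k=r^{(\av(k))}$ is obtained by randomized reflection;
\item[(G)] $r_k$ is any stochastic matrix with invariant measure $\eta I_{\av(k)}$.
\end{enumerate}
By Propositions~\ref{prop:skip} and~\ref{prop:refl}, (S) and (R) are special cases of (G). Multiplying the invariant measure by $\gamma_0(k)$, we have in all three regimes
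\begin{equation}\label{eq:traffic}
\sum_{i\in\Jset_0}\eta_i\gamma_i(k)\,r_k(i,j)=\eta_j\gamma_j(k),\qquad j\in\Jset_0,\ k\in K.
\end{equation}

\subsubsection{Generator}

The joint process $\Z$ of queue lengths and environment lives on $\N_0^{\Jset}\times K$. Its generator $Q$ has the following transition rates, for $i,j\in\Jset$ and $k,m\in K$:
\begin{align*}
(\nv,k)&\to(\nv+\ev_j,k) && \text{at rate }\gamma_0(k)\,\lambda\, r_k(0,j),\\
(\nv,k)&\to(\nv-\ev_i+\ev_j,k) && \text{at rate }\gamma_i(k)\,\mu_i(n_i)\,r_k(i,j),\quad i\neq j,\\
(\nv,k)&\to(\nv-\ev_j,m) && \text{at rate }\gamma_j(k)\,\mu_j(n_j)\,r_k(j,0)\,R_j(k,m),\\
(\nv,k)&\to(\nv,m) && \text{at rate }\nu(k,m),\quad m\ne k.
\end{align*}
Cut $Q$ into blocks $Q_{km}$ with entries $Q_{km}(\nv,\nv')=Q((\nv,k),(\nv',m))$. Then the list of rates reads
\begin{equation}\label{eq:blocks}
\begin{split}
Q_{km}={}&\delta_{km}\sum_{i,j\in\Jset_0}\gamma_i(k)\,r_k(i,j)\,D_i(U_j-U_i)\\
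&+\nu(k,m)\,I+\sum_{j\in\Jset}\gamma_j(k)\,r_k(j,0)\bigl(R_j(k,m)-\delta_{km}\bigr)D_j.
\end{split}
\end{equation}
Indeed, by \eqref{eq:move} the first sum generates all arrivals, transfers and departures as if the environment stayed at $k$. The next term adds the spontaneous jumps of the environment. The last sum takes the departure rates $\gamma_j(k)r_k(j,0)D_j$ out of the block $(k,k)$ and shares them among the blocks $(k,m)$ in the proportions $R_j(k,m)$.

The \emph{reduced generator} of \cite{KDO14} is the matrix on $K$ with entries
\begin{equation}\label{eq:Qred}
\Qr(k,m)=\nu(k,m)+\sum_{j\in\Jset}\gamma_j(k)\,r_k(j,0)\bigl(R_j(k,m)-\delta_{km}\bigr)\eta_j.
\end{equation}
It is a generator because $V$ and the matrices $R_j-I$ are generators.

\subsubsection{Stationary distribution}\label{sect:stationary}

\begin{prop}\label{prop:eigen}
In each of the regimes (S), (R) and (G),
\[
w\,Q_{km}=\Qr(k,m)\,w\qquad\text{for all }k,m\in K.
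\]
\end{prop}
\begin{proof}
Multiply \eqref{eq:blocks} by $w$ from the left. By \eqref{eq:eigen}, this replaces each $D_i$ by $\eta_i$. The second line becomes $\Qr(k,m)\,w$. The first line vanishes, because \eqref{eq:traffic} and $\sum_j r_k(i,j)=1$ give
\[
\sum_{i,j\in\Jset_0}\eta_i\gamma_i(k)\,r_k(i,j)\,(U_j-U_i)
=\sum_{j\in\Jset_0}\eta_j\gamma_j(k)\,U_j-\sum_{i\in\Jset_0}\eta_i\gamma_i(k)\,U_i=0.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
Let rerouting follow (S), (R) or (G), and assume that $\Z$ is ergodic. Then $C<\infty$, the equation $\theta\Qr=0$ has exactly one stochastic solution $\theta$, and the unique stationary distribution of $\Z$ is
\[
\pi(\nv,k)=\xi(\nv)\,\theta(k)
=\frac{\theta(k)}{C}\prod_{j\in\Jset}\prod_{\ell=1}^{n_j}\frac{\eta_j}{\mu_j(\ell)},
\qquad \nv\in\N_0^{\Jset},\ k\in K.
\]
\end{theorem}
\begin{proof}
Let $\theta$ be any measure on $K$. Multiplying the identity of Proposition~\ref{prop:eigen} by $\theta(k)$ and summing over $k$ gives
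\begin{equation}\label{eq:key}
(w\otimes\theta)\,Q=w\otimes(\theta\Qr).
\end{equation}
For $k\ne m$ the block $Q_{km}$ is nonnegative. As $w>0$, the same proposition shows that $\Qr(k,m)>0$ whenever this block is nonzero. So $\Qr$ inherits irreducibility from $Q$.

By Lemma~\ref{lem:sub}(a) we can choose $\theta$ subinvariant for $\Qr$. By \eqref{eq:key}, $w\otimes\theta$ is subinvariant for $Q$, and by Lemma~\ref{lem:sub}(b) it is a multiple of $\pi$. Hence $w$ and $\theta$ are both summable, and after normalizing $\theta$ we have $\pi=\xi\otimes\theta$. Now $\pi Q=0$ and \eqref{eq:key} give $\theta\Qr=0$.

Any stochastic solution $\theta'$ of this equation is subinvariant, so the same argument gives $\pi=\xi\otimes\theta'$. Hence $\theta'=\theta$.
\end{proof}

\subsection{Discussion of the proof}\label{sect:discussion}

If $K$ has one element, then $\Qr=0$ and Proposition~\ref{prop:eigen} says that $wQ=0$. This is the invariance of Jackson's measure, for the classical network and for the modified networks of \cite[Section~3.2]{KDO14}. There it is a step towards the main theorem; here it is a special case of the same calculation.

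If $K$ is finite, Lemma~\ref{lem:sub} can be skipped. A finite generator always has a stochastic solution of $\theta\Qr=0$. By \eqref{eq:key}, $w\otimes\theta$ is then invariant for $Q$, and the usual uniqueness of invariant measures for an ergodic process finishes the proof.

The last paragraph of the proof of \cite[Theorem~3.12]{KDO14} presupposes a nonzero nonnegative solution of $\theta\Qr=0$ for countable $K$ as well. On an infinite set an irreducible generator need not have one, as a well-known type of example shows.

\begin{ex}
On $\N_0$, let $G$ have the rates $G(k,k+1)=1$ for $k\ge0$ and $G(k,0)=2^{-k}$ for $k\ge1$. Suppose that $\theta\ge0$ and $\theta G=0$. Then $\theta(k-1)=(1+2^{-k})\theta(k)$ for $k\ge1$, and
\[
\theta(0)=\sum_{k\ge1}2^{-k}\theta(k)=\sum_{k\ge1}\bigl(\theta(k-1)-\theta(k)\bigr)
=\theta(0)-\frac{\theta(0)}{\prod_{k\ge1}(1+2^{-k})}.
\]
The product is finite, so $\theta=0$.
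\end{ex}

Subinvariant measures always exist, and \eqref{eq:key} carries inequalities as well as equations. The proof of Theorem~\ref{thm:main} thus shows that such a generator cannot occur as $\Qr$ when $\Z$ is ergodic.

\end{document}
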